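\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\ii}{\mathrm i}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}\newcommand{\cM}{\mathcal M}\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\Sg}{\mathbf\Sigma}\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\bA}{\mathbf A}\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}\newcommand{\bW}{\mathbf W}
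\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\ba}{\mathbf a}\newcommand{\be}{\mathbf e}\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\large Linear spectral statistics of the Moore--Penrose inverse of a sample
covariance matrix: nearly square data and the exact moment condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\tilde\bS_n$ and $\bS_n$ be the centered and the non-centered sample covariance
matrix of $n$ observations in dimension $p>n$, generated by a well-conditioned
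population covariance matrix and independent copies of a standardized random variable
$X$. We study linear spectral statistics of their Moore--Penrose inverses when $p/n$ is
bounded and $p-n\to\infty$, however slowly. In particular, $p/n$ may tend to one. We
prove that the central limit theorem around the Marchenko--Pastur approximation holds if
and only if $(p-n)\,\E[X^4/(n+X^2)]$ is bounded. For $p-n$ of order $n^\theta$, a moment
of order $2+2\theta$ is therefore enough. The test functions need not be analytic, and
no condition is placed on the population eigenvectors. When $p/n\to1$ we obtain the
limits in closed form. They depend on the population only through a scale factor, and
both heavy tails and centering affect only the mean.
\end{abstract}

\noindent AMS 2020 subject classifications: 60B20, 60F05, 62H10\\
{\it Keywords}: CLT, hard-to-soft edge transition, heavy tails, Moore--Penrose inverse,
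random matrix theory.

\section{Introduction}

When a data set has more variables than observations, its sample covariance matrix is
singular, and the Moore--Penrose inverse commonly takes the place of the inverse. This
happens in portfolio selection, in discriminant analysis and in minimum norm regression.
Such procedures are least stable when the dimension $p$ is only slightly larger than the
sample size $n$, because the pseudoinverse then has very large eigenvalues. It is
therefore useful to have distributional approximations that remain valid as $p/n$
approaches one.

\citet{BDP} proved a central limit theorem (CLT) for linear spectral statistics (LSS) of
the pseudoinverses $\bS_n^+$ and $\tilde\bS_n^+$ of the non-centered and centered sample
covariance matrices. Their main result, Theorem 3.2, shows that centering shifts the
asymptotic mean. They assume $p/n\to c>1$, more than four moments, analytic test
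functions and a convergence condition involving the population eigenvectors. Their work
builds on \citet{BS} and \citet{Pan} [see also \citet{ZBY13,ZBY15}]. For the sample
covariance matrix itself, \citet{NY} removed analyticity and the eigenvector condition
under four moments, and \citet{LSX} treated mesoscopic scales in the bulk and at regular
edges. \citet{BP} found the limits of weighted trace moments of the pseudoinverse for
$c>1$.

These theorems do not describe the pseudoinverse when $p/n\to1$. Its LSS are then
governed by eigenvalues of $\bS_n$ of order $(p/n-1)^2$, whose number is only of order
$p-n$. For the exactly solvable Laguerre ensembles this regime has been studied as the
hard-to-soft edge transition [see, e.g., \citet{DLV}, \citet{CL}]. For general entries
with four moments, a CLT near $c=1$ is known for the log-determinant [see \citet{WHP}].
Without a fourth moment, macroscopic LSS fluctuate on a larger scale [see \citet{BGM}
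for Wigner matrices], and the lower spectral edge is shifted [see \citet{BLX}].

In this paper we prove the CLT for both pseudoinverses in the whole range
$p-n\to\infty$, $p=O(n)$, under a moment condition that is necessary and sufficient. The
condition is a finite fourth moment if $c>1$. In that case sufficiency is essentially
contained in the papers above. The condition weakens as $p-n$ decreases, and every
distribution with finite variance satisfies it if $p-n$ grows slowly enough.

Several of our tools are borrowed. The Helffer--Sj\"ostrand formula and the use of
$n$-dependent Gaussian approximations follow \citet{NY}. The differential equation for
the characteristic function follows \citet{LP}. The stability argument and the exclusion
of outliers are adapted from \citet{HT}, and the passage between spectral scales by
monotonicity from \citet{CMS}. The two main additional ingredients are an expansion for
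quadratic forms under two moments (Lemma \ref{key}) and a representation of centering by
one extra constant variable (Lemma \ref{augment}).

Section \ref{sec2} contains the notation and uniform estimates for the Marchenko--Pastur
equation. Section \ref{sec3} gives the CLT, first for $\bS_n^+$ and then for
$\tilde\bS_n^+$. The resolvent estimates are proved in Section \ref{sec4}.

\section{Preliminaries and the Marchenko--Pastur equation}\label{sec2}

We work with the following assumptions and notation, and often omit the index $n$.
\begin{itemize}
\item {\bf(A1)} The entries of the $p\times n$ matrix $\bX=(\bx_1,\dots,\bx_n)$ are
independent copies of a fixed real random variable $X$ with $\E X=0$ and $\E X^2=1$.
\item {\bf(A2)} $d:=p-n\to\infty$, and $p/n$ is bounded.
\item {\bf(A3)} $\Sg=\Sg_n$ is a nonrandom symmetric matrix whose eigenvalues lie in a
fixed compact subset of $(0,\infty)$.
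\item With $\bY=\Sg^{1/2}\bX$ and $\bar\by=\bY\one/n$, we put
$\bS_n=\bY\bY'/n$, $\tilde\bS_n=\bS_n-\bar\by\bar\by'$ and $\bW=\bY'\bY$. A prime on a
matrix denotes transposition without conjugation. The operator, trace and
Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.
\item The scales of the problem are
\[
\gamma=\frac dn,\qquad \tau=\frac{d^2}n,\qquad
\varepsilon_n=\E\frac{X^4}{n+X^2},\qquad \rho=\frac1d+\varepsilon_n,\qquad a_n=d\rho .
\]
Dominated convergence gives $\rho\to0$. Our moment condition is
\begin{equation}\label{M}
(p-n)\,\varepsilon_n=O(1).
\end{equation}
\item $\underline F_n$ is the probability distribution whose Stieltjes transform
$\underline m_n(\zeta)$, $\zeta\in\C^+$, is the unique solution $m\in\C^+$ of
$\zeta=-1/m+n^{-1}\tr\Sg(\bI+m\Sg)^{-1}$ [see \citet{Sil}]. Its support is bounded below
by $(\sqrt{p/n}-1)^2/\|\Sg^{-1}\|$ [see \citet{BS}]. Thus $\gamma^2/\lambda\in[0,L]$ for
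all $\lambda$ in the support, where $L=\sup_n(1+\sqrt{p/n})^2\|\Sg_n^{-1}\|$.
\item The Marchenko--Pastur approximation $P_n^*$ to the spectral distribution of
$\bS_n^+$ is $(d/p)\delta_0$ plus $n/p$ times the image of $\underline F_n$ under
$\lambda\mapsto1/\lambda$.
\end{itemize}

\begin{remark}
Let $d\asymp n^\theta$. Since $\varepsilon_n\asymp\E\min(X^2,X^4/n)$, condition \eqref{M}
holds if $\E|X|^{2+2\theta}<\infty$. For $0<\theta<1$ it is equivalent to
$\PP(|X|>x)=O(x^{-2-2\theta})$, and for $\theta=1$ to $\E X^4<\infty$.
\end{remark}

For $z\in\C\setminus[0,L]$ let $t=-\tau/z$ and $\cD=t\partial_t=-z\partial_z$. Define
\begin{gather*}
\kappa=\frac1{\underline m_n(\gamma^2/z)},\qquad b=\frac t{n\kappa},\qquad
\bPi=\Sg(\Sg+\kappa)^{-1},\qquad
\Delta(z_1,z_2)=1-\frac1n\tr\bPi(z_1)\bPi(z_2),\\
N(z)=t\tr(\bW+t)^{-1},\qquad
N_0(z)=n\int\frac{t}{n\lambda+t}\,d\underline F_n(\lambda)=\frac t\kappa=nb,
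\end{gather*}
and write $\Delta=\Delta(z,z)$. The Marchenko--Pastur equation becomes
\begin{equation}\label{MP}
t/\kappa+\tr\bPi=n,\qquad\text{that is,}\qquad p-n+t/\kappa=\tr\kappa(\Sg+\kappa)^{-1}.
\end{equation}
Multiplying by $\kappa$ and taking differences gives
\begin{equation}\label{der}
t_1-t_2=n(\kappa_1-\kappa_2)\Delta(z_1,z_2),\qquad \cD\log\kappa=\frac b\Delta,\qquad
\cD\bPi=-\frac b\Delta\bPi(\bI-\bPi).
\end{equation}
The number $\kappa$ is nonreal or positive. Hence $\kappa,b,\bPi,\Delta$ are analytic off
$[0,L]$, including at $z=\infty$, and $\Delta(z_1,z_2)$ has no zeros there by
\eqref{der}.

Unless stated otherwise, $z$ is from now on nonreal and lies in an arbitrary fixed disc.
The letters $c,C$ denote positive constants, and $K$ denotes a quantity of the form
$C|\Im z|^{-C}$ (a product of two such if there are two arguments). They may change from
line to line and never depend on $n$. Let $\cS$ be the convex cone generated by $1$ and
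$t$. Projection on its bisector shows that, for $\cS$-valued $f$, positive measures
$\mu$ and $\lambda\ge0$,
\begin{equation}\label{cone}
\Big|\int f\,d\mu\Big|\ge\frac1K\int|f|\,d\mu,\qquad
\frac{\lambda+\tau}K\le|\lambda+t|\le K(\lambda+\tau).
\end{equation}
Since $t/(\lambda+t)\in\cS$, the moduli of $N$ and $N_0$ are within a factor $K$ of their
values at $t=\tau$, that is, at $z=-1$.

\begin{lemma}\label{det}
{\rm(i)} We have $\kappa\in\cS$, and $|\kappa|$, $|b|$, $|\Delta(z_1,z_2)|$ lie in
$[\gamma/K,K\gamma]$. Moreover, $\|\bPi^{\pm1}\|\le K$, $\|\bI-\bPi\|\le K\gamma$, and
$|1+s\Pi_{ii}|\ge(1+s)/K$ for $s\ge0$.

{\rm(ii)} If $\omega\in\cS$ is nonreal and $\gamma/K\le|\omega|\le K\gamma$, then
\[
|t/\omega-N_0|\le K\,\big|t/\omega+\tr\Sg(\Sg+\omega)^{-1}-n\big| .
\]
\end{lemma}

\begin{proof}
(i) First let $0\le t\le\tau$. Equation \eqref{MP} gives $d\le Cn\kappa$, and then
$cn\min(\kappa,1)\le p-n+\tau/\kappa\le Cd$. Also
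$\kappa=t/n+n^{-1}\tr\kappa\bPi\le C$. Hence
\begin{equation}\label{real}
c\gamma\le\kappa\le C\gamma\qquad(0\le t\le\tau).
\end{equation}
For nonreal $z$, the claims on $\kappa=t/N_0$, $b$ and $\bPi$ now follow from
\eqref{cone}. Here we use that $\Pi_{ii}$ is an average of eigenvalues of $\bPi$, which
lie in the conjugate cone. The bounds on $\Delta$ follow from
$\Delta(z_1,z_2)=b(z_1)+n^{-1}\tr\bPi(z_1)(\bI-\bPi(z_2))$ and
\[
\frac1{n|\Delta(z_1,z_2)|}
=\Big|\int\frac{n\kappa_1\kappa_2\,d\underline F_n(\lambda)}{(n\lambda+t_1)(n\lambda+t_2)}\Big|
\le\frac{K\gamma^2N_0(-1)}{\tau^2}\le\frac Kd .
\]

(ii) Put $\hat t=\omega(n-\tr\Sg(\Sg+\omega)^{-1})$. The residual on the right-hand side
is $r=(t-\hat t)/\omega$. If $|t-\hat t|>|\Im t|/2$, then $|r|\ge d/K$, while the
left-hand side is at most $Kd$. Otherwise $\Im\hat t$ and $\Im\omega$ have the same sign,
so by uniqueness $\omega$ is the value of $\kappa$ at $\hat t$. Then \eqref{der} and (i)
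give $|\omega-\kappa|\le K\gamma|r|/d$, which implies the claim.
\end{proof}

Let $\tilde\bW$ be the compression of $\bW$ to $\one^\perp$. It has the same nonzero
eigenvalues as $n\tilde\bS_n$. Put $\tilde N=t\tr(\tilde\bW+t)^{-1}$. For $\sigma\ge1$,
the {\it augmented model} is obtained by adding a first row of ones to $\bX$ and
replacing $\Sg$ by $\sigma\oplus\Sg$. The columns remain i.i.d.\ with
$\E\bx_j\bx_j'=\bI$, and $\bW$ becomes $\bW+\sigma\one\one'$. We keep the values of
$d,\gamma,\tau,\rho$, and mark the other quantities of this model by a superscript
$\sigma$ when necessary. Lemma \ref{det} holds for it with the same proof and with
constants depending on $\sigma$.

\begin{lemma}\label{augment}
$\E|N^\sigma-\tilde N|\le K/\sigma$, where $K$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
Let $\tilde\bR=t(n\tilde\bS_n+t)^{-1}$. The Schur complement in the direction of $\one$
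gives
\[
\det(\bW+\sigma\one\one'+t)=n\,(\sigma+t/n+\bar\by'\tilde\bR\bar\by)\det(\tilde\bW+t).
\]
We apply $\cD\log$ and use \eqref{cone} to get
\[
|N^\sigma-\tilde N|=\Big|\frac{t/n+\bar\by'(\tilde\bR-\tilde\bR^2)\bar\by}
{\sigma+t/n+\bar\by'\tilde\bR\bar\by}\Big|\le\frac{K(1+\|\bar\by\|^2)}\sigma .
\]
Finally, $\E\|\bar\by\|^2=\tr\Sg/n\le C$.
\end{proof}

\section{CLT for linear spectral statistics}\label{sec3}

The natural scale of the largest eigenvalues of the pseudoinverses is $\gamma^{-2}$. We
therefore consider
\[
T_n(g)=\tr g(\gamma^2\bS_n^+)-p\int g(\gamma^2x)\,dP_n^*(x),
\]
and the statistic $\tilde T_n(g)$ in which $\tilde\bS_n^+$ replaces $\bS_n^+$. A
{\it test function} is a real $g\in C^\infty(\R)$. It may depend on $n$, provided that
$g$ and each of its derivatives are locally bounded uniformly in $n$. If $p/n\to c>1$,
the factor $\gamma^2$ can thus be absorbed in $g$.

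For any prescribed $k$, a compactly supported $g$ has a smooth, compactly supported,
conjugation symmetric extension $\tilde g$ to $\C$ with
$|\bar\partial\tilde g|\le C|\Im z|^k$. The Helffer--Sj\"ostrand formula states that
$g(x)=\pi^{-1}\int\bar\partial\tilde g(z)(x-z)^{-1}d^2z$ [see \citet{NY}]. For $F$
analytic off $\R$ with $|F|\le K$, and $k$ large, we set
\begin{equation}\label{pair}
\langle F,g\rangle=\frac1\pi\int_\C\bar\partial\tilde g(z)\,\frac{F(z)}z\,d^2z .
\end{equation}
By Stokes' theorem this does not depend on the extension. If $F$ is analytic off $[0,L]$,
it depends only on $g$ near $[0,L]$, and so is defined for all test functions. If $g$ is
in addition analytic, it equals $-(2\pi\ii)^{-1}\oint g(z)F(z)\,dz/z$, taken around
$[0,L]$.

\subsection{Linear spectral statistics of $\bS_n^+$}

The role of the fourth cumulant is played by $\nu_n(w)=\E[nX^4/(n+wX^2)]-3$. With
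$\cD_1,\cD_2$ acting on $z_1,z_2$, define
\begin{align*}
\cM_n(z)&=\frac12\cD\log\Delta(z,z)-\frac1n\sum_i\nu_n(\Pi_{ii})\,\Pi_{ii}\,\cD\Pi_{ii},\\
\cC_n(z_1,z_2)&=-2\cD_1\cD_2\log\Delta(z_1,z_2)
+\frac{\nu_n(1)}n\sum_i\cD\Pi_{ii}(z_1)\,\cD\Pi_{ii}(z_2).
\end{align*}
In each variable these kernels are analytic off $[0,L]$ and vanish at $\infty$. By Lemma
\ref{det} and Cauchy's estimates they are bounded by $Ka_n$. Let
$m_n(g)=\langle\cM_n,g\rangle$, and let $v_n(f,g)$ be obtained by pairing $\cC_n$ with
$f$ in $z_1$ and with $g$ in $z_2$.

\begin{theorem}\label{thm1}
Under {\bf(A1)}--{\bf(A3)} the following statements are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{M} holds.
\item[(b)] For every test function $g$, the sequences $m_n(g)$ and $v_n(g,g)$ are bounded
and
\[
\E e^{\ii T_n(g)}-\exp\big(\ii m_n(g)-\tfrac12v_n(g,g)\big)\longrightarrow0 .
\]
\item[(c)] For $g(x)=x$, the sequence $T_n(g)$ is bounded in probability.
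\end{itemize}
\end{theorem}

By linearity, (b) shows that $(T_n(g_1),\dots,T_n(g_k))$ converges to the corresponding
Gaussian vector along every subsequence on which the means $m_n(g_j)$ and covariances
$v_n(g_j,g_l)$ converge. The assumption $d\to\infty$ cannot be dropped. Indeed, for
$g(x)=x$, \eqref{real} at $t=0$ gives $T_n(g)\ge-Cd$, which excludes a nondegenerate
Gaussian limit if $d$ is bounded. The necessity of \eqref{M} refers to the centering by
$P_n^*$. We do not study other centerings.

The proof rests on the next result, which does not assume \eqref{M}. It is proved in
Section \ref{sec4}.

\begin{proposition}\label{prop}
Assume {\bf(A1)}--{\bf(A3)} and let $\zeta_n=(N-N_0)/a_n$. The following holds in the
original model, and in the augmented model for each fixed $\sigma$.

{\rm(i)} $\E|\zeta_n(z)|^2\le K$.

{\rm(ii)} Let $z_1,\dots,z_k$ be fixed and nonreal, let $\theta_m=\theta_{m,n}$ be
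bounded, and let the family of pairs $(z_m,\theta_m)$ be invariant under conjugation.
Then
\[
\E e^{\ii\sum_m\theta_m\zeta_n(z_m)}
-\exp\Big(\frac\ii{a_n}\sum_m\theta_m\cM_n(z_m)
-\frac1{2a_n^2}\sum_{l,m}\theta_l\theta_m\cC_n(z_l,z_m)\Big)\longrightarrow0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}]
First let $g$ have compact support. Since $\E|\zeta_n|\le K$, the region $|\Im z|<\eta$
contributes $O(\eta)$ in $L^1$ to $\langle\zeta_n,g\rangle$, uniformly in $n$. On the
remaining region, Cauchy's formula bounds the expected supremum of $|\zeta_n|$ and of its
derivative. Hence the integral is approximated in $L^1$, uniformly in $n$, by conjugation
invariant Riemann sums. The same approximation applies to $\cM_n/a_n$ and $\cC_n/a_n^2$.
Part (ii) of the proposition gives
\begin{equation}\label{cf}
\E e^{\ii\langle\zeta_n,g\rangle}
-\exp\Big(\frac{\ii m_n(g)}{a_n}-\frac{v_n(g,g)}{2a_n^2}\Big)\longrightarrow0 .
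\end{equation}
Let $\mu_j=\tau/\lambda_j(\bW)\in(0,\infty]$ and $g(\infty)=0$. Because
$N(z)/z=\sum_j[(\mu_j-z)^{-1}+z^{-1}]$,
\begin{equation}\label{lss}
\langle N-N_0,g\rangle=\sum_j\big(g(\mu_j)-g(0)\big)
-n\int\big(g(\gamma^2/\lambda)-g(0)\big)\,d\underline F_n(\lambda).
\end{equation}
This equals $T_n(g)$ if $\bW$ is invertible or $g(0)=0$.

Assume (a), so that $a_n$ is bounded. Choose a smooth $\chi$ with $0\le\chi\le1$,
supported in $(-1,L+1)$ and equal to one near $[0,L]$. The kernels vanish at infinity, so
$m_n(\chi)=v_n(\chi,\chi)=0$. By \eqref{cf} and \eqref{lss},
$\sum_j(1-\chi(\mu_j))\to0$ in probability. With probability tending to one, $\bW$ is
therefore invertible and all $\mu_j$ are below $L+1$. We may thus cut off any test
function outside $[-1,L+1]$, and \eqref{cf} applied to $a_ng$ proves (b).

Statement (b) implies (c) by L\'evy's continuity theorem along subsequences.

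If (a) fails, pass to a subsequence with $a_n\to\infty$. Choose a compactly supported $g$
with $g(x)=x$ near $[0,L]$ and $g(x)\le x$ for $x\ge0$. Since $v_n(g,g)=O(a_n)$,
\eqref{cf} yields $T_n(g)=m_n(g)+o_\PP(a_n)$. The residue at infinity and \eqref{der}
give
\[
m_n(g)=\frac\tau{n^2\kappa\Delta}\Big[\frac{\tr\bPi^2(\bI-\bPi)}\Delta
+\sum_i\nu_n(\Pi_{ii})\,\Pi_{ii}\,(\bPi-\bPi^2)_{ii}\Big]\quad\text{at }t=0 .
\]
At $t=0$, \eqref{real} shows that $\kappa$, $\Delta=n^{-1}\tr(\bPi-\bPi^2)$ and
$(\bPi-\bPi^2)_{ii}$ are of exact order $\gamma$, and that $c\le\Pi_{ii}\le1$. In
particular $\nu_n(\Pi_{ii})\ge n\varepsilon_n-3$, so $m_n(g)\ge ca_n-C$. The statistic in
(c) is at least $T_n(g)$, and hence tends to $+\infty$ in probability.
\end{proof}

\subsection{CLT for linear spectral statistics of $\tilde\bS_n^+$}

We now come to the main result, which extends Theorem 3.2 of \citet{BDP}.

\begin{theorem}\label{thm2}
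Assume {\bf(A1)}--{\bf(A3)} and let
$\tilde m_n(g)=m_n(g)-\langle\cD\log\kappa,g\rangle$. If \eqref{M} holds, then for every
test function $g$ the sequences $\tilde m_n(g)$ and $v_n(g,g)$ are bounded and
\[
\E e^{\ii\tilde T_n(g)}-\exp\big(\ii\tilde m_n(g)-\tfrac12v_n(g,g)\big)\longrightarrow0 .
\]
Conversely, if $\tilde T_n(g)$ is bounded in probability for $g(x)=x$, then \eqref{M}
holds.
\end{theorem}

For analytic $g$ the additional term is
$(2\pi\ii)^{-1}\oint g(z)\,d\log\underline m_n(\gamma^2/z)$. After rescaling, this is the
shift found in \citet{BDP}. When $p/n\to1$, all terms can be evaluated. The normalization
of $\Sg$ in the next statement can always be achieved by rescaling.

\begin{corollary}\label{cor}
Assume {\bf(A1)}--{\bf(A3)}, $p/n\to1$, $p^{-1}\tr\Sg^{-1}\to1$ and
$d\varepsilon_n\to\lambda\in[0,\infty)$. For fixed test functions, $T_n$ and $\tilde T_n$
converge in finite-dimensional distributions to Gaussian processes with respective means
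\begin{align*}
m(g)&=\frac{g(4)-g(0)}4+\frac\lambda{2\pi}\int_0^4g'(x)\sqrt{\frac{4-x}x}\,dx,\\
\tilde m(g)&=m(g)+\frac{g(0)}2-\frac1{2\pi}\int_0^4\frac{g(x)}{\sqrt{x(4-x)}}\,dx .
\end{align*}
Both have covariance $\frac12\sum_{k\ge1}k\hat f_k\hat g_k$, where
$\hat g_k=\frac2\pi\int_0^\pi g(2+2\cos\theta)\cos k\theta\,d\theta$.
\end{corollary}

The calculation is given in Section \ref{sec45}. For example, if $\Sg=\bI$, then
$\gamma^2\tr\tilde\bS_n^+-d$ converges in distribution to $\mathcal N(\lambda,2)$, and
$\gamma^2\tr\bS_n^+-d$ to $\mathcal N(\lambda+1,2)$.

\begin{proof}[Proof of Theorem \ref{thm2}]
We use the decomposition
\begin{equation}\label{dec}
\tilde N-N_0=(\tilde N-N^\sigma)+(N^\sigma-N_0^\sigma)+(N_0^\sigma-N_0).
\end{equation}
The number $\omega=\kappa^\sigma$ solves the original equation \eqref{MP} with residual
$-\sigma/(\sigma+\kappa^\sigma)$. Lemma \ref{det}(ii) gives $|N_0^\sigma-N_0|\le K$. With
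$\sigma=1$, Lemma \ref{augment} and Proposition \ref{prop}(i) therefore yield
$\E|\tilde N-N_0|\le Ka_n$.

Now fix $\sigma$. Locally uniformly in nonreal $z$ we have
$\kappa^\sigma/\kappa=N_0/N_0^\sigma=1+O(1/d)$. It follows that
$\bPi^\sigma=(1+O(\gamma))\oplus(\bPi+O(1/n))$ and
$\Delta^\sigma(z_1,z_2)/\Delta(z_1,z_2)=1+O(1/d)$. Near the points $\Pi_{ii}$, the
function $\nu_n$ and its derivative are $O(1+n\varepsilon_n)$. By Cauchy's estimates,
$\cM_n^\sigma-\cM_n$ and $\cC_n^\sigma-\cC_n$ are thus $O(\rho)=o(1)$.

Subtracting the two Marchenko--Pastur equations gives
\[
(N_0^\sigma-N_0)\Big(1+\frac1{nb}\tr\bPi\,\kappa^\sigma(\Sg+\kappa^\sigma)^{-1}\Big)
=-\frac\sigma{\sigma+\kappa^\sigma}.
\]
The second factor on the left is $\Delta/b+o(1)$. By \eqref{der}, \eqref{dec} and Lemma
\ref{augment},
\[
\limsup_{n\to\infty}\E\big|\tilde N-N_0+\cD\log\kappa-(N^\sigma-N_0^\sigma)\big|\le K/\sigma,
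\]
with $K$ independent of $\sigma$. Apply Proposition \ref{prop}(ii) to the augmented model
and let $\sigma\to\infty$. Its conclusion then holds for $(\tilde N-N_0)/a_n$ with the
kernels $\cM_n-\cD\log\kappa$ and $\cC_n$. The proof of Theorem \ref{thm1} used only this
conclusion, the first moment bound and \eqref{lss}. The last of these also holds for
$\tilde N$, $\tilde\bW$ and $\tilde T_n$. Since $\cD\log\kappa$ is bounded by $K$,
analytic off $[0,L]$ and zero at infinity, that proof gives both assertions.
\end{proof}

\section{Appendix}\label{sec4}

Sections \ref{sec41}--\ref{sec44} treat the original and the augmented model together, so
$p-n\in\{d,d+1\}$. We call a row of $\bX$ {\it random} if it is not the added row of
ones.

\subsection{A priori bounds}\label{sec41}

Let $\bH=b(t\Sg^{-1}+\bX\bX')^{-1}$. Let $\bH_j$ be the same matrix with the column
$\bx_j$ omitted, and put $\beta_j=(b+\bx_j'\bH_j\bx_j)^{-1}$. The Sherman--Morrison and
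Schur complement formulas give
\begin{equation}\label{SM}
\begin{gathered}
\bH=\bH_j-\beta_j\bH_j\bx_j\bx_j'\bH_j,\qquad\bH\bx_j=b\beta_j\bH_j\bx_j,\\
N=b\sum_j\beta_j=n\kappa\tr\Sg^{-1}\bH-(p-n).
\end{gathered}
\end{equation}
Write $\bx=\bx_1$, with coordinates $x_i$, and $\beta=\beta_1$. Let $\cF$ be generated by
$\bx_2,\dots,\bx_n$, and let $\E_1=\E[\,\cdot\mid\cF]$. Put
\[
e(\bM)=\bx'\bM\bx-\tr\bM,\qquad
\bQ=\gamma\Big(\tau\Sg^{-1}+\sum_{j\ge2}\bx_j\bx_j'\Big)^{-1},\qquad
\Lambda=\frac1{\gamma+\bx'\bQ\bx}.
\]
An $\cF$-measurable matrix is {\it admissible} if it equals $\bQ^{1/2}\bJ\bQ^{1/2}$ with
$\|\bJ\|\le K$. We have $\|\bQ\|\le C/d$. By \eqref{cone} and Lemma \ref{det}, $\bH_1$ is
admissible, $\|\bH\|\le K/d$ and $|\beta|\le K\Lambda$. The matrices $\cD\bH_1$ and
$d\,\bH_1\bD\bH_1$, for nonrandom $\bD$ with $\|\bD\|\le K$, are then admissible as well.
We write $Y=O_*(a)$ if $\E|Y|^k\le K_ka^k$ for every $k$, where $K_k$ has the form of $K$.

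We shall use two consequences of truncating the coordinates of $\bx$ at a level
$\lambda\ge1$ and recentering. First, the variables $|\mathbf u'\bx|^2$ with
$\|\mathbf u\|\le1$ are uniformly integrable, because the truncated linear form has a
bounded fourth moment and the remainder has small variance. Second, for $\cF$-measurable
$\bM$,
\begin{equation}\label{LLN}
\E_1|e(\bM)|\le C\lambda\|\bM\|_2+C\|\bM\|_1\,\E X^21_{\{|X|>\lambda\}} .
\end{equation}
Here the off-diagonal and truncated diagonal parts are estimated in $L^2$, and the rest
in $L^1$.

\begin{lemma}\label{apriori}
There is a constant $C_1\ge1$ such that, with $\cB=\{\Lambda>C_1\}$, the following holds.

{\rm(i)} $\Lambda=O_*(1)$, $\tr\bQ=O_*(1)$, and $nQ_{ii}=O_*(1)$ uniformly over random
rows $i$.

{\rm(ii)} $\E_1[\Lambda^k(1+|e(\bM)|)1_\cB]=O_*(d^{-2})$ for every $k\ge0$ and every
$\cF$-measurable $\bM$ with $\|\bM\|_1=O_*(1)$.

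{\rm(iii)} $N=O_*(d)$. The event $\Omega=\{cd\le N(-1)\le Cd\}$ has probability
$1-O(d^{-k})$ for every $k$.
\end{lemma}

\begin{proof}
Replacing $\Sg$ by $\bI$ changes $\Lambda$, $N(-1)$ and the quadratic form $\bQ$ by
bounded factors, so assume $\Sg=\bI$. In this proof $t=s^2/n$ is real, with
$d\le s\le C_0n$ and $C_0=\max(1,\sup_n\gamma)$. Let $N_s=t\tr(\bW+t)^{-1}$ and
$\bR_J(t)=t(t+\sum_{j\notin J}\bx_j\bx_j')^{-1}$.

{\it Step 1.} With $\theta=1/(2C_0+64)$, we claim that
\begin{equation}\label{lower}
\PP(N_s\le\theta s)\le Ce^{-cs}.
\end{equation}
We have $N_s=\sum_jt/(t+\bx_j'\bR_{\{j\}}\bx_j)$. If $N_s\le\theta s$, then at least $n/2$
indices satisfy $\bx_j'\bR_{\{j\}}\bx_j>32s$. Let $k=\lfloor s/(4C_0)\rfloor\le n/4$. A
fraction at least $4^{-k}$ of all sets $J$ of size $k$ consist of such indices. For these
sets, interlacing and monotonicity give
\[
\tr\bR_J\le d+1+N_s+k\le4s,\qquad\bx_j'\bR_J\bx_j>32s\quad(j\in J).
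\]
For a fixed $J$, condition on the columns outside $J$. By Markov's inequality, the
probability that $\tr\bR_J\le4s$ and all these $k$ forms exceed $32s$ is at most
$8^{-k}$. Hence $\PP(N_s\le\theta s)\le4^k8^{-k}$, which proves \eqref{lower}.

{\it Step 2.} Let $0\preceq\bR\preceq\bI$ be nonrandom with $\tr\bR\ge\theta s-1$. Let
the coordinates of $\by$ be independent copies of $X$, except for at most two that are
arbitrary constants. Then
\begin{equation}\label{ball}
\PP(\by'\bR\by\le cs)\le Ce^{-cs}.
\end{equation}
To see this, choose $\lambda$ such that $\PP(|X|\le\lambda)$ and
$\operatorname{Var}(X\mid|X|\le\lambda)$ are at least $1/2$. Let $I$ be the set of
nonconstant coordinates with $|y_i|\le\lambda$. By Hoeffding's inequality,
$\sum_{i\in I}R_{ii}\ge(\tr\bR-2)/4$ outside an event of probability $Ce^{-cs}$. Given $I$
and the coordinates outside $I$, the norm $\|\bR^{1/2}\by\|$ is a convex $1$-Lipschitz
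function of independent variables bounded by $\lambda$. Its second moment is at least
$\frac12\sum_{i\in I}R_{ii}$. Such a function deviates from its median by more than $r$
with probability at most $4e^{-r^2/(16\lambda^2)}$ [see \citet{Tal}]. The median is thus
at least $c\sqrt s-C$, and \eqref{ball} follows.

{\it Step 3.} Let $q(t)=\bx'\bR_{\{1\}}(t)\bx$, so that
$\Lambda=d/(\tau+q(\tau))\le n/d$. Suppose that $C_1u<\Lambda\le2C_1u$ with
$u\in\{1,2,4,\dots\}$. Then $ud\le n$ and $q(u^2\tau)\le u^2q(\tau)<ud/C_1$. For large
$C_1$, \eqref{ball} with $s=ud$ gives, for every coordinate $i$,
\[
\E[\Lambda^k1_\cB\mid\cF,x_i]\le\Theta_k:=C_k\sum_{u=2^m\le n/d}u^k
\Big(e^{-cud}+1_{\{\tr\bR_{\{1\}}(u^2\tau)\le\theta ud\}}\Big).
\]
Since $\tr\bR_{\{1\}}\ge N_s$, \eqref{lower} shows that $\Theta_k=O_*(d^{-l})$ for every
$l$. In particular $\Lambda=O_*(1)$. In (ii), the diagonal part of $e(\bM)$ contributes
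at most $2\|\bM\|_1\Theta_k$, and the off-diagonal part at most
$2\|\bM\|_2\Theta_{2k}^{1/2}$. This proves (ii).

For a random row $i$ we have $nQ_{ii}=d/(\tau+\br'\bT(\tau)\br)$. Here $\br$ is the row
without its first entry, $\bT(t)=t(t+\mathbf Z'\mathbf Z)^{-1}$, and $\mathbf Z$ is $\bX$
without row $i$ and column $1$. Since $\tr\bT\ge N_s-1$, the same argument gives
$nQ_{ii}=O_*(1)$. Together with $\|\bQ\|\le C/d$, this proves (i).

Finally, $N(-1)/d$ is an average of $n$ variables distributed as $\Lambda$. Thus (iii)
follows from the bounds on $\Lambda1_\cB$, \eqref{lower} and \eqref{cone}.
\end{proof}

\subsection{Quadratic forms under two moments}

\begin{lemma}\label{key}
Let $\bM=\bD\bH_1$ with nonrandom $\bD$, $\|\bD\|\le K$. Let $\bA_1,\dots,\bA_k$ be
symmetric and admissible, and let $V=v+(e(\bA_m))_{m\le k}$, where $v\in\C^k$ is
$\cF$-measurable. Let $h=h_n:\C^k\to\C$ be nonrandom.

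{\rm(i)} If $|h|$ and the Lipschitz constant of $h$ are at most $K$, then
$\E_1[e(\bM)h(V)]=O_*(\rho)$.

{\rm(ii)} Let the spectral parameters be fixed and $v\to0$ in probability. Suppose that
$\sum_i\E|(\bA_m)_{ii}-\pi_{im}/n|\to0$ for nonrandom vectors $\pi_i\in\C^k$ with
$c\le|\pi_i|\le C$. Suppose that $h$ is holomorphic near $0$ and, as a function on
$\R^{2k}$, is smooth with $|h(y)|+(1+|y|)|\nabla h(y)|+|\nabla^2h(y)|\le C$. Put
$\xi=X^2-1$ and $h_m=\partial_mh(0)$. Then, up to an error that is $o(\rho)$ in $L^1$,
\[
\E_1[e(\bM)h(V)]=2\sum_mh_m\tr\bM\bA_m
+\sum_iM_{ii}\Big(\E[\xi h(\pi_i\xi/n)]-\frac2n\sum_mh_m\pi_{im}\Big).
\]
\end{lemma}

\begin{proof}
Sums over $i$ in this proof run over random rows. Put $\xi_i=x_i^2-1$ and
$\ell_i=\sum_{l<i}(M_{il}+M_{li})x_l$, so that
$e(\bM)=\sum_i(M_{ii}\xi_i+\ell_ix_i)$. Admissibility of $\bH_1$ gives
\begin{equation}\label{Mb}
\sum_i\frac{|M_{ii}|^2}{Q_{ii}}\le K\tr\bQ,\qquad
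\sum_i\E_1|\ell_i|^2\le2\|\bM\|_2^2\le\frac{K\tr\bQ}d .
\end{equation}
Let $\phi(x)=\min\{1,(1+x^2)/n\}+\min\{1,|x|/\sqrt{nd}\}$. Its second term is at most
$\min\{1,x^2/n\}+1/d$, so $\E(1+X^2)\phi(X)\le C\rho$. Also $\E\phi(X)^2\le C\rho/n$.
Suppose that $|F_i|\le w_i\phi(x_i)$, where $w_i$ does not involve $x_i$. We integrate
over $x_i$, and use \eqref{Mb} and the Cauchy--Schwarz inequality, to obtain
\begin{equation}\label{CS}
\Big|\sum_i\E_1(M_{ii}\xi_i+\ell_ix_i)F_i\Big|
\le K\rho\,(\tr\bQ)^{1/2}\Big(\frac1n\sum_i(1+nQ_{ii})\E_1w_i^2\Big)^{1/2}.
\end{equation}

Next, write $V=V^{(i)}+\alpha_i\xi_i/n+\lambda_ix_i/\sqrt{nd}$, where
\[
\alpha_{im}=n(\bA_m)_{ii},\qquad\lambda_{im}=2\sqrt{nd}\sum_{l\ne i}(\bA_m)_{il}x_l .
\]
None of $V^{(i)},\alpha_i,\lambda_i$ involves $x_i$. By admissibility,
$|\alpha_i|+\E_1|\lambda_i|^2\le KnQ_{ii}$. With $F_i=h(V)-h(V^{(i)})$, the sum in
\eqref{CS} equals $\E_1[e(\bM)h(V)]$. We may take $w_i=K(1+|\alpha_i|+|\lambda_i|)$, and
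(i) follows from Lemma \ref{apriori}(i).

For (ii), note that $V\to0$ in probability by \eqref{LLN}. In the augmented model, the
terms of $e(\bM)$ that involve the constant coordinate form a centered linear form of
$L^2$ norm $O(1/d)$. Their contribution is $o(1/d)$, because $h(V)-h(0)\to0$ in $L^2$. We
delete them, so that $\E_1\ell_i=0$. Also $n^{-1}\sum_i|\E_1\lambda_i|^2\le C/d$, since
$\|\bA_m\|\le C/d$.

Put $L_i=(nd)^{-1/2}\sum_mh_m(\lambda_{im}-\E_1\lambda_{im})$. Let $w_i$ be the smallest
number such that
\begin{equation}\label{exp}
\big|h(V)-h(V^{(i)})-h(\pi_i\xi_i/n)+h(0)-L_ix_i1_{\{x_i^2\le n\}}\big|\le w_i\phi(x_i)
\end{equation}
for all real values of $x_i$. Then
$w_i\le C(1+|\alpha_i|+|\lambda_i|+|\E_1\lambda_i|)$. Moreover, $w_i\to0$ whenever
$V^{(i)}$, $\alpha_i-\pi_i$ and $\E_1\lambda_i$ tend to zero and $\lambda_i$ stays
bounded. For $x_i^2\le n$ this follows from the bounds on $\nabla h$ and $\nabla^2h$,
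because $|x_i|/\sqrt{nd}\le d^{-1/2}$. For $x_i^2>n$ we have $\phi(x_i)\ge1$ and
$|V-\pi_i\xi_i/n|=o(\xi_i/n)$, so it follows from $|\pi_i|\ge c$ and
$|\nabla h(y)|\le C/(1+|y|)$.

Consequently $w_i\to0$ in probability when $i$ is chosen uniformly at random. The
variables $(1+nQ_{ii})w_i^2$ are uniformly integrable, by Lemma \ref{apriori}(i) and the
uniform integrability of squared linear forms. Hence \eqref{CS} shows that the error in
\eqref{exp} contributes $o(\rho)$ in $L^1$. Since $\E_1\ell_i=\E_1L_i=0$, the main terms
contribute
\[
\sum_iM_{ii}\E[\xi h(\pi_i\xi/n)]
+2\,\E[X^21_{\{X^2\le n\}}]\sum_mh_m\sum_{i\ne l}M_{il}(\bA_m)_{il},
\]
where $i,l$ are random rows. The double sum is $O_*(1/d)$, so the truncated second moment
may be replaced by $1$. By \eqref{Mb} and uniform integrability,
$\sum_iM_{ii}((\bA_m)_{ii}-\pi_{im}/n)$ is $o(1/n)$ in $L^1$. Restoring the constant row
in all sums costs $O(\rho/d)$. This proves (ii).
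\end{proof}

\subsection{Proof of Proposition \ref{prop}(i) and first order approximations}

For a matrix $\bD$ put $U(\bD)=\tr\bD(\bH-\bPi/n)$ and
\[
\cE(\bD)=\frac1n\sum_j\psi_j,\qquad\psi_j=\beta_j(\bx_j'\bD\bH_j\bx_j-\tr\bD\bH).
\]
Let $\delta=N/N_0-1$. By \eqref{MP} and \eqref{SM},
$\delta=n^{-1}\sum_j\beta_j-1=(\kappa/b)U(\Sg^{-1})$ and
$n\kappa\bH\Sg^{-1}+\sum_j\beta_j\bH_j\bx_j\bx_j'=\bI$. These relations give the exact
identities
\begin{gather}
\cE(\bD)=\frac1n\tr\bD-\tr(\kappa\Sg^{-1}+1+\delta)\bD\bH
=-U(\bPi^{-1}\bD)-\delta\tr\bD\bH,\label{loop}\\
\psi_1=\beta e(\bD\bH_1)+\beta\eta(\bD)/d,\qquad
\eta(\bD):=d\beta\,\bx'\bH_1\bD\bH_1\bx=d\tr\bD(\bH_1-\bH).\label{psi}
\end{gather}

Let $\bD$ be nonrandom with $\|\bD\|\le K$. Then $|\eta(\bD)|\le K$, because
$\bH_1-\bH$ has rank one. By \eqref{loop}, $\cE(\bD)=\cE_1+F/d$. Here $\cE_1$ is
$\cF$-measurable, and $F$ is a polynomial of degree at most two in
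$\eta(\bPi^{-1}\bD)$, $\eta(\Sg^{-1})$, $\eta(\bD)$, with $\cF$-measurable coefficients
that are $O_*(1)$.

We have $\beta=1/V_0$ with $V_0=b+\bx'\bH_1\bx$, and the three variables $\eta$ are ratios
$V_m/V_0$, where the $V_m$ are quadratic forms of admissible matrices. Off $\cB$ these
satisfy $|V_0|\ge1/K$ and $|V_m|\le K|V_0|$. On this set, $\beta$ times any monomial of
degree at most two in the $\bar\eta$ is a function of $V$ that is bounded by $K$ and
$K$-Lipschitz. Extend it to the whole space with the same properties. Lemma \ref{key}(i),
together with Lemma \ref{apriori}(ii) on $\cB$, shows that $\E_1[\beta e(\bD\bH_1)]$ and
$\E_1[\bar F\beta e(\bD\bH_1)]$ are $O_*(\rho)$. By exchangeability of the columns,
\[
\E|\cE(\bD)|^2=\E\big[\overline{\cE(\bD)}\,\psi_1\big]
\le K\rho\,(\E|\cE(\bD)|^2)^{1/2}+K\rho/d .
\]
Therefore
\begin{equation}\label{Eb}
\E|\cE(\bD)|^2\le K\rho^2 .
\end{equation}

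Let $f(\omega)=\cE(\omega(\Sg+\omega)^{-1})$ and $\hat\kappa=t/N=\kappa/(1+\delta)$.
Equations \eqref{SM} and \eqref{loop} give
\[
nf(\hat\kappa)=n-\tr\Sg(\Sg+\hat\kappa)^{-1}-t/\hat\kappa .
\]
On $\Omega$, the nonreal number $\hat\kappa$ lies in the nonrandom set
$\{\omega\in\cS:\gamma/K\le|\omega|\le K\gamma\}$. On a neighborhood of this set of radius
$\gamma/K$, the function $f$ is analytic, and $\E|f(\omega)|^2\le K\gamma^2\rho^2$ by
\eqref{Eb}. The mean value inequality bounds $|f(\hat\kappa)|^2$ by $K\gamma^{-2}$ times
the integral of $|f|^2$ over this neighborhood. Thus
$\E|f(\hat\kappa)|^21_\Omega\le K\gamma^2\rho^2$. Lemma \ref{det}(ii) now yields
$\E|N-N_0|^21_\Omega\le Ka_n^2$. The complement of $\Omega$ contributes at most $K$ by
Lemma \ref{apriori}(iii). This proves Proposition \ref{prop}(i). \hfill$\Box$

\medskip
In particular $\E|\delta|^2\le K\rho^2$. Then \eqref{loop} and \eqref{Eb} give
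\begin{equation}\label{Ub}
\E|U(\bD)|\le K\rho .
\end{equation}
For fixed $z$ it follows that $U(\bD)\to0$ and $\beta\to1$ in every $L^k$. Here we use
$b+\tr\bPi/n=1$, \eqref{LLN} and Lemma \ref{apriori}(i).

\begin{lemma}\label{first}
Fix nonreal $z,\check z$, and let a check denote evaluation at $\check z$. Uniformly over
nonrandom $\bD$ with $\|\bD\|\le C$,
\begin{gather}
\E|\tr\bD\bH_1\check\bH_1-J(z,\check z)|=o(1/d),\qquad
J(z,\check z):=\frac{\tr\bD\bPi\check\bPi}{n^2\Delta(z,\check z)},\label{two}\\
\sum_i\E|(\bD\bH_1)_{ii}-(\bD\bPi)_{ii}/n|\longrightarrow0 .\label{diag}
\end{gather}
These relations may be differentiated in $z$ and $\check z$.
\end{lemma}

\begin{proof}
The normalized errors are analytic and locally bounded in $L^1$. Cauchy's formula and
dominated convergence give the last assertion, and reduce \eqref{two} to the case
$z\ne\check z$. The resolvent identity for $n\kappa\bH=(\Sg^{-1}+\bX\bX'/t)^{-1}$ and
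\eqref{SM} give
\[
\frac1n\sum_j\beta_j\check\beta_j\,\bx_j'\check\bH_j\bD\bH_j\bx_j
=\frac{\check\kappa\tr\bD\check\bH-\kappa\tr\bD\bH}{\check t-t}.
\]
Each summand on the left equals $\tr\bD\bH\check\bH+o(1/d)$ in $L^1$. This follows from
\eqref{LLN}, Lemma \ref{apriori}(ii) and $\beta\to1$, since omitting a column changes the
trace by $O(d^{-2})$. We have
$\check\kappa\check\bPi-\kappa\bPi=(\check\kappa-\kappa)\bPi\check\bPi$. By \eqref{der}
and \eqref{Ub}, the right-hand side is therefore $J(z,\check z)+O(\rho/d)$ in $L^1$. This
proves \eqref{two}.

In \eqref{diag} we may replace $\bH_1$ by $\bH$ and ignore the constant row, at a cost of
$O(1/d)$. By passing to subsequences, it suffices to treat two cases.

{\it Case $\gamma\ge c$.} The variable
$(\bD\bH_1-\bD\bH)_{ii}=\beta(\be_i'\bD\bH_1\bx)(\bx'\bH_1\be_i)$ is bounded by $C/n$. Off
$\cB$ it is also bounded by $Cn^{-2}Y$, with $Y$ uniformly integrable. Its second moment
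is thus $o(n^{-3})$, and the Efron--Stein inequality gives
$\operatorname{Var}(\bD\bH)_{ii}=o(n^{-2})$ uniformly in $i$. Moreover,
$\sum_i|\E(\bD\bH)_{ii}-(\bD\bPi)_{ii}/n|=\E U(\bJ\bD)$ for a nonrandom diagonal unitary
$\bJ$. This tends to zero by \eqref{Ub}.

{\it Case $\gamma\to0$.} Let $\bG=\bH/b$. Let $\bG_i$ be the inverse of
$t\Sg^{-1}+\bX\bX'$ with row and column $i$ removed, padded with zeros. With
$\ba=t\Sg^{-1}\be_i$, $\br=\bX'\be_i$ and $\bT=\bI-\bX'\bG_i\bX$, block inversion gives
\begin{align*}
1/G_{ii}&=\br'\bT\br+\be_i'\ba-\ba'\bG_i\ba-2\ba'\bG_i\bX\br,\\
(\bD\bH)_{ii}&=H_{ii}\big(D_{ii}-\be_i'\bD\bG_i(\ba+\bX\br)\big).
\end{align*}
The matrices $\bG_i$, $\bG_i\bX$ and $\bT$ do not involve $\br$. Let a circle denote
evaluation at $t=\tau$. By \eqref{cone},
$\bG_i=(\bG_i^\circ)^{1/2}\bJ(\bG_i^\circ)^{1/2}$ with $\|\bJ\|\le C$. Also
\[
\bG_i^\circ\preceq\bG^\circ\preceq\bQ/\gamma,\qquad
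\|(\bG_i^\circ)^{1/2}\bX\|\le1,\qquad\|(\bG_i^\circ)^{1/2}\ba\|^2\le C\tau .
\]
The last three terms of $1/G_{ii}$ are therefore $O_\PP(\tau+\sqrt\tau)=o_\PP(d)$. By
Woodbury's formula $\bT=t(t+\bW_i)^{-1}$, where $0\preceq\bW_i\preceq\bW$ and $\bW-\bW_i$
has rank at most one. Hence $\tr\bT=N+O(1)$, $\|\bT\|\le C$ and $\|\bT\|_1=O_*(d)$. Now
\eqref{LLN} for $\br$ and Proposition \ref{prop}(i) give $\br'\bT\br=N_0+o_\PP(d)$. Thus
$nH_{ii}=N_0G_{ii}\to1$ in probability, uniformly in $i$. The convergence also holds in
$L^2$, since $|H_{ii}|\le CQ_{ii}$. Finally,
\[
\sum_i\E|\be_i'\bD\bG_i(\ba+\bX\br)|^2\le C(1+\tau)\E\tr\bG^\circ\le C(n/d+d)=o(n).
\]
Since $\bPi=\bI+O(\gamma)$, the Cauchy--Schwarz inequality proves \eqref{diag}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}(ii)}\label{sec44}

For $u\in[0,1]$ put $\vartheta_m=\ii u\theta_m/a_n$ and
$Z=\exp\sum_m\vartheta_m(N-N_0)(z_m)$. We show that, for each $z\in\{z_1,\dots,z_k\}$,
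\begin{equation}\label{stein}
\E[Z(N-N_0)(z)]=\Big(\cM_n(z)+\sum_m\vartheta_m\cC_n(z,z_m)\Big)\E Z+o(a_n).
\end{equation}
Multiplying by $\ii\theta_l/a_n$ at $z=z_l$ and summing gives a linear differential
equation for $u\mapsto\E Z$. Its coefficients are bounded, and its error term is bounded
and tends to zero. Integration over $[0,1]$ then proves the assertion.

We may take $z=z_1$. Let $\bD=(\bI-\bPi(z))/\gamma$, which is bounded. We have
$\bPi^{-1}(\bI-\bPi)=\kappa\Sg^{-1}$ and $b+n^{-1}\tr\bPi(\bI-\bPi)=\Delta$. Hence
\eqref{loop} becomes
\[
N-N_0=-\frac{db}\Delta\big(\cE(\bD)+\delta U(\bD)\big).
\]
Since $\E|\delta U(\bD)|=o(\rho)$, exchangeability gives
\begin{equation}\label{red}
\E[Z(N-N_0)]=-\frac{db}\Delta\,\E[Z\psi_1]+o(a_n).
\end{equation}

Define $V\in\C^{2k}$ by $V_m=(b+\bx'\bH_1\bx-1)(z_m)$ and
$V_{k+m}=\cD(b+\bx'\bH_1\bx)(z_m)$. By \eqref{Ub}, Cauchy's formula and Lemma
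\ref{first}, this vector satisfies the assumptions of Lemma \ref{key}(ii) with
$\pi_i=(\Pi_{ii}(z_m),\cD\Pi_{ii}(z_m))_m$. We have $N=\cD\log\det(\bW+t)$, and the Schur
complement corresponding to the first observation is $n\kappa(b+\bx'\bH_1\bx)$. Therefore
\[
Z\beta=Z_1h(V),\qquad h(y)=\frac1{1+y_1}\exp\sum_m\frac{\vartheta_my_{k+m}}{1+y_m},
\]
where $Z_1$ is $\cF$-measurable, $|Z_1|=1$ and $\E|Z-Z_1|\to0$.

For small $c$, the set $\{y:\min_{m\le k}|1+y_m|^2\ge c(1+|y|^2)\}$ contains $V$ off
$\cB$. By Lemma \ref{det}(i) it also contains all points $\pi_i\xi/n$ for large $n$.
Multiply $h$ by $\prod_m\chi(|1+y_m|^2/(1+|y|^2))$, where $\chi$ is smooth, equals one on
$[c,\infty)$ and vanishes on $[0,c/2]$. The new function satisfies the bounds in Lemma
\ref{key}(ii). The error made on $\cB$ is $O(d^{-2})$ by Lemma \ref{apriori}(ii). The
nonzero first derivatives at the origin are $h_1=-1$ and $h_{k+m}=\vartheta_m$.

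We claim that, uniformly in $i$,
\begin{equation}\label{one}
\E[\xi h(\pi_i\xi/n)]=-\frac{\nu_n(\Pi_{ii})+2}n\Pi_{ii}
+\frac{\nu_n(1)+2}n\sum_m\vartheta_m\cD\Pi_{ii}(z_m)+o(\rho).
\end{equation}
Without the exponential factor, the left-hand side is
$-\Pi_{ii}\E[\xi^2/(n+\Pi_{ii}\xi)]$. This gives the first term, because
$n+\Pi_{ii}\xi=(n+\Pi_{ii}X^2)(1+O(1/n))$ and $n\E[(1-2X^2)/(n+\Pi_{ii}X^2)]\to-1$. The
contribution of the exponential factor and the second term of \eqref{one} are both
$O(\rho\gamma/a_n)$, since $\cD\bPi=O(\gamma)$. This settles the case $\gamma/a_n\to0$. If
$\gamma/a_n\ge c$ along a subsequence, then $n\varepsilon_n$ is bounded there, so
$\E X^4<\infty$. In that case $\nu_n(1)+2\to\E\xi^2$, and \eqref{one} follows by dominated
convergence.

We apply Lemma \ref{key}(ii), Lemma \ref{first} and \eqref{one} to the first term of
\eqref{psi}. The second term equals $J(z,z)+o(1/d)$ in $L^1$, as in the proof of
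\eqref{two}. The result is
\begin{align*}
\E[Z\psi_1]=\E Z\,\Big\{&-J(z,z)+2\sum_m\vartheta_m\cD_2J(z,z_m)\\
&+\frac1{n^2}\sum_i(\bD\bPi)_{ii}\Big(-\nu_n(\Pi_{ii})\Pi_{ii}
+\nu_n(1)\sum_m\vartheta_m\cD\Pi_{ii}(z_m)\Big)\Big\}+o(\rho).
\end{align*}
By \eqref{der}, $-(db/\Delta)\bD\bPi=n\cD\bPi$, and so
$-(db/\Delta)J(z,\check z)=-\cD_1\log\Delta(z,\check z)$. Substitution in \eqref{red}
gives \eqref{stein}. \hfill$\Box$

\subsection{Derivation of Corollary \ref{cor}}\label{sec45}

Write a nonreal $z$ as $2+w+1/w$ with $|w|<1$. Dividing \eqref{MP} by $d$ shows that
every limit point $y$ of $\kappa/\gamma$ solves $y(1-y)=1/z$. The only root in $\cS$ is
$y=1/(1+w)$. Hence $N_0/d\to y-1$, which is the Stieltjes transform of the density
$(2\pi)^{-1}\sqrt{(4-x)/x}$ on $[0,4]$. By \eqref{der},
\[
\frac{\Delta(z_1,z_2)}\gamma\longrightarrow y_1+y_2-1=\frac{1-w_1w_2}{(1+w_1)(1+w_2)} .
\]
Also $\Pi_{ii}\to1$ and $\gamma\nu_n(\Pi_{ii})\to\lambda$ uniformly in $i$, and
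$\cD\tr\bPi=-\cD N_0$. The second term of $\cC_n$ is $O(\gamma)$. Consequently
\[
\cM_n\to\frac12\cD\log\frac{1-w}{1+w}+\lambda\cD y,\qquad
\cC_n\to-2\cD_1\cD_2\log(1-w_1w_2),
\]
and $-\cD\log\kappa\to\cD\log(1+w)$. By dominated convergence in \eqref{pair}, the means
and covariances converge to the pairings of these limits. By continuity it suffices to
evaluate them for polynomials $g$. For these,
$\langle\cD F,g\rangle=(2\pi\ii)^{-1}\oint g\,dF$. Integration by parts gives
$\langle\cD y,g\rangle=(2\pi)^{-1}\int_0^4g'(x)\sqrt{(4-x)/x}\,dx$, and the substitution
$w=e^{-\ii\theta}$ gives $\langle\cD w^k,g\rangle=-k\hat g_k/2$. The stated formulas
follow by expanding the logarithms and using
\[
\sum_{k\text{ odd}}\hat g_k=\frac{g(4)-g(0)}2,\qquad
\sum_{k\ge1}(-1)^k\hat g_k=g(0)-\frac{\hat g_0}2 .
\]
\hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem[Bai and Silverstein(2004)]{BS} Bai, Z.D. and Silverstein, J.W. (2004). CLT for
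linear spectral statistics of large-dimensional sample covariance matrices.
{\it Ann. Probab.} 32, 553--605.
\bibitem[Bao et al.(2023)]{BLX} Bao, Z., Lee, J. and Xu, X. (2023). Phase transition for
the smallest eigenvalue of covariance matrices. arXiv:2308.09581.
\bibitem[Benaych-Georges and Maltsev(2014)]{BGM} Benaych-Georges, F. and Maltsev, A.
(2014). Fluctuations of linear statistics of half-heavy-tailed random matrices.
arXiv:1410.5624.
\bibitem[Bodnar et al.(2015)]{BDP} Bodnar, T., Dette, H. and Parolya, N. (2015). Spectral
analysis of the Moore--Penrose inverse of a large dimensional sample covariance matrix.
arXiv:1509.06121.
\bibitem[Bodnar and Parolya(2024)]{BP} Bodnar, T. and Parolya, N. (2024). Reviving
pseudo-inverses: Asymptotic properties of large dimensional Moore--Penrose and ridge-type
inverses with applications. arXiv:2403.15792.
\bibitem[Cacciapuoti et al.(2015)]{CMS} Cacciapuoti, C., Maltsev, A. and Schlein, B.
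(2015). Bounds for the Stieltjes transform and the density of states of Wigner matrices.
{\it Probab. Theory Related Fields} 163, 1--59.
\bibitem[Charlier and Lenells(2021)]{CL} Charlier, C. and Lenells, J. (2021). The
hard-to-soft edge transition: exponential moments, central limit theorems and rigidity.
arXiv:2104.11494.
\bibitem[Dumaz et al.(2020)]{DLV} Dumaz, L., Li, Y. and Valk\'o, B. (2020). Operator level
hard-to-soft transition for $\beta$-ensembles. arXiv:2003.02779.
\bibitem[Haagerup and Thorbj{\o}rnsen(2005)]{HT} Haagerup, U. and Thorbj{\o}rnsen, S.
(2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a
group. {\it Ann. of Math.} 162, 711--775.
\bibitem[Li et al.(2021)]{LSX} Li, Y., Schnelli, K. and Xu, Y. (2021). Central limit
theorem for mesoscopic eigenvalue statistics of deformed Wigner matrices and sample
covariance matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 506--546.
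\bibitem[Lytova and Pastur(2009)]{LP} Lytova, A. and Pastur, L. (2009). Central limit
theorem for linear eigenvalue statistics of random matrices with independent entries.
{\it Ann. Probab.} 37, 1778--1840.
\bibitem[Najim and Yao(2016)]{NY} Najim, J. and Yao, J. (2016). Gaussian fluctuations for
linear spectral statistics of large random covariance matrices.
{\it Ann. Appl. Probab.} 26, 1837--1887.
\bibitem[Pan(2014)]{Pan} Pan, G. (2014). Comparison between two types of large sample
covariance matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 655--677.
\bibitem[Silverstein(1995)]{Sil} Silverstein, J.W. (1995). Strong convergence of the
empirical distribution of eigenvalues of large dimensional random matrices.
{\it J. Multivariate Anal.} 55, 331--339.
\bibitem[Talagrand(1996)]{Tal} Talagrand, M. (1996). A new look at independence.
{\it Ann. Probab.} 24, 1--34.
\bibitem[Wang et al.(2018)]{WHP} Wang, X., Han, X. and Pan, G. (2018). The logarithmic law
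of sample covariance matrices near singularity. {\it Bernoulli} 24, 80--114.
\bibitem[Zheng et al.(2013)]{ZBY13} Zheng, S., Bai, Z.D. and Yao, J. (2013). CLT for linear
spectral statistics of random matrix $S^{-1}T$. arXiv:1305.1376.
\bibitem[Zheng et al.(2015)]{ZBY15} Zheng, S., Bai, Z.D. and Yao, J. (2015). Substitution
principle for CLT of linear spectral statistics of high-dimensional sample covariance
matrices with applications to hypothesis testing. {\it Ann. Statist.} 43, 546--591.
\end{thebibliography}

\end{document}
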